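# On the number of linear connections of a nonlinear system that narrowband excitation can identify

Claude

*Autonomous unpublished manuscript*

**Abstract.** About $2NW$ orthogonal sequences of length $N$ can be concentrated in a band of half-width $W$, so a memoryless linear system can be probed through about $2NW$ inputs at once. This paper finds the corresponding number for finite-memory Volterra systems with unknown nonlinear kernels. Fix $W$, the memory, and a set of nonlinear orders with smallest element $r$ and largest element $Q\le 1/(2W)$. If $r=2$, assume that the set also contains $3$. As $N\to\infty$, the number of first-order coefficients per output that can be identified with bounded noise gain, using unit-energy inputs with vanishing out-of-band energy, is asymptotically
$$(1-1/r)\,2NW .$$
This is one half of $2NW$ for general baseband systems and two thirds for passband systems, independently of $Q$. Below the threshold, explicit inputs and inner-product detectors recover the first-order kernel exactly, whatever the size of the nonlinear kernels. Above it, every such design admits a linear response that is almost entirely cancelled by nonlinear kernels of bounded norm.

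## I. Introduction

An experiment on a nonlinear network often has a limited aim: to learn which inputs drive which outputs, and with what small-signal gain. In neural stimulation both the duration and the frequency band of the stimulus are restricted. It is then attractive to excite many inputs together and to separate their effects afterwards.

Lepage and Ching [1] proposed to do this with discrete prolate spheroidal sequences (DPSSs). They drive each input of a multiple-input multiple-output (MIMO) Volterra system with a different DPSS and correlate the outputs with the same sequences. The separation is approximate. Their error bounds depend on the size of the nonlinear kernels, and with $M$ inputs the term of order $n$ carries a factor $M^n$. This leaves open how many connections can be separated by the best narrowband inputs and the best detectors.

That question is answered here for long records, with bandwidth and memory fixed. Let $r$ and $Q$ be the lowest and highest nonlinear orders. The contributions are:

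1. A construction of orthonormal inputs with exponentially small out-of-band energy, from which nearly $(1-1/r)2NW$ first-order coefficients are recovered with no nonlinear crosstalk. It requires $QW\le 1/2$, and its noise gain does not grow with $N$ (Theorem 1).
2. A matching converse for all inputs of energy at most one with sufficiently small out-of-band energy. When $r=2$, it requires that cubic terms also be allowed (Theorem 2).
3. The resulting sharp threshold for estimation in noise, which also covers biased and nonlinear estimators (Corollary 1).

The established way to isolate a first-order kernel exactly is to repeat a stimulus at several amplitudes and interpolate [3]. Recent work optimizes the amplitudes [4], [5]. With orders $1,\dots,Q$ present this takes at least $Q$ repetitions, and so yields at most about $2NW/Q$ coefficients. Theorem 1 raises the fraction $1/Q$ to $1/2$, which is optimal for every $Q\ge3$. Suitable multisines keep even-order products away from the excited frequencies [6], but the cubic products at $\xi+\xi'-\xi'$ always return to them. Persistent excitation [7] and one-shot identifiability [8] concern recovery of all the coefficients, which needs at least one sample for every monomial in the model.

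The construction uses the fact that nonlinear terms do not affect the slope of a response where the input crosses zero. For a single sinusoid, this slope is the minimum-strain modulus of rheology [9]. The converse is a necessary density condition in the spirit of Landau [10], and it uses Beurling's method of weak limits of translates. It has two algebraic precedents. Lemma 1 is a singular-value version of the linear Cauchy–Davenport inequality [11], [12]. Lemma 4 is an analogue of the uniqueness of the atomic representation of a low-rank Hankel form, which goes back to Sylvester and Kronecker. Tanısalı and Wessel [13] use such representations to study functionals that annihilate the square of a subspace. These algebraic results concern exact dimensions, and do not cover spectral leakage or noise.

Section II describes the model. The construction is in Section III and the converse in Section IV. Section V applies both to identification in noise, and Section VI discusses limitations. The lemmas are proved in the appendices.

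## II. Background & Preliminaries

The main symbols are listed in Table I.

**Table I. Key Parameters**

| Symbol | Description |
|---|---|
| $N$, $W$ | Input length and half-bandwidth, $0<W<1/2$ |
| $M$, $L$ | Number of inputs and memory length |
| $\mathcal Q$ | Set of nonlinear orders |
| $r$, $Q$ | Smallest and largest elements of $\mathcal Q$ |
| $\kappa$ | The fraction $1-1/r$ |

Write $e(s)=e^{2\pi\mathrm i s}$. Vectors and tensors carry the Euclidean norm, and a dot denotes contraction without conjugation. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. Positive constants $c,C$ may change from line to line. They never depend on the record length or on the number of inputs.

### A. Discrete Prolate Spheroidal Sequences

Let $u$ be index-limited to $[0,N-1]$, with transform $U(\xi)=\sum_t u_te(-\xi t)$. Its *leakage* is
$$\int_{W<|\xi|\le1/2}|U(\xi)|^2\,d\xi=\sum_{k=0}^{N-1}(1-\lambda_k)\,|\langle u,v^{(k)}\rangle|^2 ,$$
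where $v^{(k)}$ are the DPSSs and $\lambda_k$ their eigenvalues. For fixed $W$ and $\epsilon>0$, the eigenvalues with $k\le(1-\epsilon)2NW$ tend to one, and those with $k\ge(1+\epsilon)2NW$ tend to zero [2]. Inputs with small leakage are therefore close to combinations of the leading DPSSs.

### B. Volterra Model

The same inputs and detectors will serve every output channel, so it is enough to consider one output. Let $u_1,\dots,u_M$ be index-limited to $[0,N-1]$. Let $x_t$ be the vector of the $ML$ values $u_{m,t-\tau}$, where $1\le m\le M$ and $0\le\tau<L$. Put
$$x^{[n]}=x\otimes\bar x\otimes x\otimes\cdots\qquad(n\text{ factors}).$$
For a finite nonempty set $\mathcal Q\subset\{2,3,\dots\}$, the output is
$$y_t=y^{(0)}+\gamma^{(1)}\cdot x_t+\sum_{n\in\mathcal Q}\gamma^{(n)}\cdot x_t^{[n]},\qquad 0\le t\le N+L-2. \tag{1}$$
The offset and all kernels are unknown and arbitrary.

Two cases are treated together. In the *baseband* case all quantities are real, and (1) is the usual Volterra model. In the *passband* case they are complex and $\mathcal Q$ contains only odd orders. Then (1) is the standard model for complex envelopes about a carrier [14]. General baseband systems have $r=2$, and general passband systems have $r=3$.

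### C. Trigonometric Polynomials

For an integer period $T$, let $\mathcal B_a$ be the complex span of the functions $e(kt/T)$ with $k\in\mathbb Z$ and $|k/T|\le a$. Its dimension is $2aT+O(1)$. Put
$$\|g\|^2=\int_0^T|g|^2dt,\qquad [g,h]=\int_0^Tgh\,dt,$$
and let $\Pi_a$ be the orthogonal projection onto $\mathcal B_a$. If $g\in\mathcal B_a$ and $a<1/2$, then $\|g\|^2$ is also the sum of $|g|^2$ over any $T$ consecutive integers.

The Cauchy–Schwarz inequality gives
$$|g^{(j)}(z)|\le C_{a,j}\,e^{2\pi a|\operatorname{Im}z|}\,\|g\|,\qquad g\in\mathcal B_a. \tag{2}$$
Consequently, if $g_1,\dots,g_P\in\mathcal B_a$ satisfy $\|\sum c_kg_k\|\le C\|c\|$ for all $c$, then the vector $(g_k(t))_k$ and each of its derivatives are bounded on $\mathbb R$, uniformly in $T$ and $P$.

## III. Exact Rejection of Higher-Order MIMO Response

Consider first $L=1$ and $r=2$. Take $u_m(t)=\sin(\pi t/S)\,\varphi_m(t)$. All inputs vanish at the times $lS$, so every nonlinear term has a double zero there, and
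$$y'(lS)=(-1)^l\frac{\pi}{S}\sum_m\gamma^{(1)}_m\varphi_m(lS).$$
Each zero supplies one purely linear equation. The number of equations matches the number of available envelopes $\varphi_m$ when the sine and the envelopes each take half of the bandwidth. In general, each zero supplies $r-1$ equations, and memory is handled by placing the zeros in clusters.

**Theorem 1 (Exact Recovery).** *Fix $W$, $L$, $r$ and $\epsilon>0$. There are $G,c>0$ such that, for all large $N$, there exist $M$ orthonormal inputs and a matrix $D$ with the following properties.*

1. *$ML\ge(\kappa-\epsilon)2NW$.*
2. *Every unit-energy combination of the inputs has leakage at most $e^{-cN}$.*
3. *$\|D\|\le G$, and $Dy=\gamma^{(1)}$ for every system (1) whose nonlinear orders lie in $[r,1/(2W)]$.*

*Proof.* **Periodic inputs.** Fix a small $\alpha\in(0,1/8)$. Choose a rational $S$ such that $W'=rL/(2S)$ lies in $((1-\alpha)W,W)$. Then $S>2L$. Let $K$ be an even integer for which $T=KS$ is an integer. Define
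$$s_j(t)=\sin\frac{\pi(t-j)}S,\qquad p=\prod_{|j|<L}s_j,\qquad p_0=\prod_{j=0}^{L-1}s_j .$$
Let $b$ range over the $r-1$ numbers $(a-\frac{r-2}2)L/S$, for $a=0,\dots,r-2$. For each frequency $\nu=b+k/T$ with $|k|<K/2$, take the input
$$u_\nu(t)=T^{-1/2}p(t)e(\nu t).$$
The frequencies $\nu$ are distinct multiples of $1/T$. There are $M=(r-1)(K-1)$ inputs, all in $\mathcal B_{W'}$. The frequencies form a symmetric set, so in the baseband case a unitary change of channels makes the inputs real. This preserves $\|\gamma^{(1)}\|$ and does not affect the argument.

**The linear response.** For $0\le\tau<L$,
$$p(t-\tau)=p_0(t)\rho_\tau(t),\qquad \rho_\tau=\prod_{j=\tau-L+1}^{-1}s_j\ \prod_{j=L}^{\tau+L-1}s_j .$$
The function $\rho_\tau$ vanishes at $L,\dots,L+\tau-1$. It does not vanish at $L+\tau$, because $S>2L$. Hence the $\rho_\tau$ are linearly independent. Each is a product of $L-1$ sines, so they span the exponentials at $L$ consecutive frequencies of spacing $1/S$.

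It follows that the functions $\rho_\tau(t)e(bt)$ form a basis of a space $\mathcal R$ spanned by exponentials at $(r-1)L$ consecutive frequencies of spacing $1/S$. Neither the space nor the basis depends on $K$. The linear response is
$$\ell=T^{-1/2}\sum_{|k|<K/2}\ell_k,\qquad \ell_k(t)=e(kt/T)\,p_0(t)h_k(t),$$
where $h_k\in\mathcal R$ has coordinates $\gamma^{(1)}_{\nu,\tau}e(-\nu\tau)$, with $\nu=b+k/T$.

For $|\xi|\le1/(2S)$, consider the linear map that sends $h\in\mathcal R$ to the derivatives of orders $1,\dots,r-1$ of $e(\xi t)p_0(t)h(t)$ at $t=0,\dots,L-1$. These points are simple zeros of $p_0$. If the image is zero, then $h$ vanishes to order $r-1$ at each of them. Apart from an exponential factor, $h$ is a polynomial of degree less than $(r-1)L$ in $e(t/S)$. Thus $h=0$, and the map is injective. By compactness it is bounded below uniformly in $\xi$.

Moreover, $\ell_k(t+lS)=\pm e(kl/K)\ell_k(t)$, with a sign independent of $k$. Let
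$$\Lambda=\{a+lS:\ a=0,\dots,L-1,\ \ l=0,\dots,K-1\}.$$
Parseval's identity in $l$ now gives
$$\|\gamma^{(1)}\|^2\le C\sum_{\lambda\in\Lambda}\sum_{j=1}^{r-1}|\ell^{(j)}(\lambda)|^2. \tag{3}$$

**Rejection of the nonlinear response.** Evaluate (1) at real $t$. Every entry of $x_t$ contains the factor $p_0$, so every nonlinear term vanishes to order at least $r$ on $\Lambda$. Therefore $\ell$ may be replaced by $y$ in (3).

The points of $\Lambda$ are at least one unit apart modulo $T$. For smooth $g$,
$$|g(\lambda)|^2\le2\int_\lambda^{\lambda+1}(|g|^2+|g'|^2)\,dt.$$
Also $y\in\mathcal B_{QW'}$ with $QW'<1/2$, so $\|y^{(j)}\|\le\pi^j\|y\|$. Hence, for any set $I$ of $T$ consecutive integers,
$$\|\gamma^{(1)}\|^2\le C\sum_{t\in I}|y_t|^2. \tag{4}$$

**Time limitation.** Put $J=\lfloor\alpha N\rfloor$, and take the largest admissible $T\le N-2J-L+1$. Let $\chi$ be the convolution of the indicator of $\{0,\dots,N-J-1\}$ with the weights $2^{-J}\binom Jk$, $0\le k\le J$. Then $0\le\chi\le1$, the support of $\chi$ is $[0,N-1]$, and $\chi=1$ on $[J,N-J-1]$. Its transform has modulus at most $N|\cos\pi\xi|^J$.

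Use the inputs $\chi u_\nu$. They reproduce the periodic output on $T$ consecutive integers, so (4) remains valid for those integers.

A combination of these inputs has the form $u=\chi\sum_{|k/T|\le W'}c_ke(kt/T)$. It satisfies
$$\|u\|^2\ge T\sum|c_k|^2\ge\Big(\sum|c_k|\Big)^2.$$
Its leakage is therefore at most $N^2\cos^{2J}(\pi(W-W'))\|u\|^2$, which proves property 2.

The inputs are linearly independent. Since $|p|\le1$ and $N\le2T$, they satisfy $\|\sum a_\nu\chi u_\nu\|^2\le2\|a\|^2$. Replace them by an orthonormal basis of their span. This preserves the model class and at most doubles the constant in (4).

By (4), the map $y\mapsto\gamma^{(1)}$ is well defined, linear and uniformly bounded on the space of all possible outputs. Extending it by zero on the orthogonal complement gives $D$. Finally,
$$ML=2\kappa W'T-O(1)\ge(1-\alpha)(1-2\alpha)\,2\kappa NW-O(1),$$
which proves property 1 for small $\alpha$. ∎

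## IV. Masking of Linear MIMO Response

The inputs above give up a fraction $1/r$ of their degrees of freedom in order to share zeros. The next theorem shows that no design avoids this loss. It assumes that
$$r\ge3\qquad\text{or}\qquad\{2,3\}\subset\mathcal Q. \tag{5}$$

**Theorem 2 (Masking).** *Fix $W$, $L$, a set $\mathcal Q$ satisfying (5), and $\epsilon,\eta>0$. There are $\delta>0$, $A<\infty$ and $N_0$ with the following property. Let $N\ge N_0$ and $ML\le N$, and take any $M$ inputs, each of energy at most one and leakage at most $\delta$. Then there is a subspace $\mathcal M$ of first-order kernels with*
$$\operatorname{codim}\mathcal M\le(\kappa+\epsilon)2NW$$
*such that every $\gamma^{(1)}\in\mathcal M$ belongs to a system (1) with $y^{(0)}=0$ and*
$$\|y\|\le\eta\|\gamma^{(1)}\|,\qquad \sum_{n\in\mathcal Q}\|\gamma^{(n)}\|^2\le A^2\|\gamma^{(1)}\|^2 .$$

The inputs need not be orthogonal. If $ML>N$, the theorem can be applied to a subset of the channels.

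The proof passes to trigonometric polynomials. Put
$$q=\max(r-1,2),\qquad \mathcal Q_0=\{r,q+1\}\subset\mathcal Q .$$
Thus $\mathcal Q_0=\{2,3\}$ if $r=2$, and $\mathcal Q_0=\{r\}$ otherwise.

**Definition 1 (Separating Family).** A separating family of half-bandwidth $W$ consists, for a sequence of periods $T\to\infty$, of orthonormal functions $f_1,\dots,f_P\in\mathcal B_W$ and detectors $w_1,\dots,w_P\in\mathcal B_{(q+1)W}$. The $f_k$ are real in the baseband case. With $F=(f_1,\dots,f_P)$, it is required that
$$[w_j,f_k]=\delta_{jk},\qquad \Big\|\sum_jc_jw_j\Big\|\le C\|c\|\quad\text{for all }c, \tag{6}$$
$$\sum_j\Big\|\int_0^Tw_jF^{[n]}dt\Big\|^2=o(T)\qquad(n\in\mathcal Q_0). \tag{7}$$

Given such a family, let $V$ be the span of the $f_k$. Let $\Theta$ be the map $\beta\mapsto\beta\cdot F^{[q]}$ from tensors of order $q$ to $\mathcal B_{qW}$.

**Lemma 1 (Growth of Products).** *For each $\alpha>0$ there is $s>0$ such that, for large $T$, at least $qP-\alpha T$ singular values of $\Theta$ are at least $s$.*

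Next fix $\Omega>qW$. Let $w=\sum_j\omega_jw_j$, where the $\omega_j$ are independent real standard Gaussian variables. Define
$$H_w:V\to\mathcal B_\Omega,\qquad H_wf=\Pi_\Omega(wf).$$

**Lemma 2 (Near-Injectivity of a Random Detector).** *For each $\alpha>0$ there is $s>0$ such that, for large $T$, the expected number of singular values of $H_w$ below $s$ is at most $\alpha T$.*

**Lemma 3 (Reduction).** *If Theorem 2 fails, then there are $W_1\in(W,1/2)$ and a separating family of half-bandwidth $W_1$ with $\liminf P/(2W_1T)>\kappa$.*

Lemma 1 is proved in Appendix A, Lemma 2 in Appendices B and C, and Lemma 3 in Appendix D.

*Proof of Theorem 2.* By Lemma 3, it suffices to show that every separating family of any half-bandwidth $W<1/2$ satisfies $P\le(\kappa+o(1))2WT$.

Fix $\alpha>0$ and $\Omega>qW$, and choose $s$ small enough for Lemmas 1 and 2. The sum in (7) is the expectation of $\|\int wF^{[n]}\|^2$. By Markov's inequality, there is a realization $w$ for which $H_w$ has at most $3\alpha T$ singular values below $s$ and
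$$\Big\|\int_0^TwF^{[n]}dt\Big\|^2=o(T)\qquad(n\in\mathcal Q_0). \tag{8}$$

Let $(a_k)$ and $(b_l)$ be orthonormal left singular vectors of $\Theta$ and $H_w$, respectively, for the singular values that are at least $s$. There are at least $qP-\alpha T$ vectors $a_k$, and at least $P-3\alpha T$ vectors $b_l$.

In both cases of the model, $F^{[q+1]}=F^{[q]}\otimes F$. Also $[H_wf,g]=[wf,g]$ for $g\in\mathcal B_\Omega$. Expressing $a_k$ and $b_l$ through the right singular vectors and applying Bessel's inequality gives
$$\sum_{k,l}|[b_l,a_k]|^2\le s^{-4}\Big\|\int_0^TwF^{[q+1]}dt\Big\|^2=o(T). \tag{9}$$

Suppose that $r=2$. In the same way, (7) and (8) with $n=2$ give
$$\sum_{j,k}|[w_j,a_k]|^2=o(T),\qquad \sum_{l,j}|[b_l,f_j]|^2=o(T).$$
Form the matrix of pairings $[\cdot,\cdot]$ with rows $(\bar a_k),(w_j),(b_l)$ and columns $(a_k),(f_j),(\bar b_l)$. It equals
$$\begin{pmatrix}I&*&*\\0&I&*\\0&0&I\end{pmatrix}+E,\qquad\|E\|_F^2=o(T).$$
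By (6), the starred blocks have bounded operator norm. The triangular matrix therefore has a bounded inverse, and $\|Ev\|\ge c\|v\|$ on the null space of the sum. That null space must have dimension $o(T)$.

All the column functions lie in $\mathcal B_\Omega$, so the rank is at most $2\Omega T+1$. Hence
$$4P\le2\Omega T+4\alpha T+o(T).$$
Letting $\alpha\downarrow0$ and $\Omega\downarrow2W$ gives $P\le(\frac12+o(1))2WT$.

If $r\ge3$, omit the middle block row and column. Only (9) is needed, and the same count gives
$$(q+1)P\le2\Omega T+4\alpha T+o(T).$$
Now $q=r-1$. Letting $\alpha\downarrow0$ and $\Omega\downarrow qW$ completes the proof. ∎

## V. Linear Narrowband Identification

Suppose that $y$ is observed in white Gaussian noise of fixed variance $\sigma^2>0$.

**Corollary 1 (Identification Threshold).** *Fix $W$, $L$ and $\mathcal Q$, with $QW\le1/2$ and (5). Let $N\to\infty$ with $ML/(2NW)\to\rho$.*

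*(a) If $\rho<1-1/r$, there are orthonormal inputs with exponentially small leakage and a linear estimator of $\gamma^{(1)}$ that is unbiased for every system (1). Its covariance is at most $G^2\sigma^2I$, with $G$ independent of $N$.*

*(b) If $\rho>1-1/r$, take any inputs of energy at most one whose largest leakage tends to zero. There are unit vectors $a=a_N$ such that the minimax mean-square error for estimating $a\cdot\gamma^{(1)}$ over the systems (1) tends to infinity.*

*Proof.* For (a), use Theorem 1, omit any surplus channels, and apply $D$ to the observations.

For (b), keep at most $\lfloor N/L\rfloor$ channels. For each $\eta>0$ and all large $N$, Theorem 2 gives a system with $\|\gamma^{(1)}\|=\sigma/\eta$ and $\|y\|\le\sigma$. The total variation distance between its observation law and that of the zero system is bounded away from one by an absolute constant. Take $a=\overline{\gamma^{(1)}}/\|\gamma^{(1)}\|$. Every estimator then has mean-square error at least $c\sigma^2/\eta^2$ for one of the two systems, with $c$ absolute. Let $\eta$ tend to zero slowly. ∎

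**Remark 1 (DPSS Input).** Part (b) applies to the first $M$ DPSSs whenever $M\le(1-\epsilon)2NW$. Above the threshold, no change of detector can make the scheme of [1] accurate uniformly over the model class. Further information, such as small nonlinear kernels, is necessary.

**Remark 2 (Large Stimuli).** Multiplying the inputs of Theorem 1 by an amplitude $\mu$ only rescales the kernels. The estimator $\mu^{-1}Dy$ remains unbiased, and its covariance decreases as $\mu^{-2}$. Within the model (1), the stimulus need not be kept small to avoid nonlinear bias.

## VI. Discussion & Conclusions

Under the hypotheses of Corollary 1, an unknown nonlinearity costs a fixed fraction of the time-bandwidth product, and only its lowest order matters. General baseband systems allow about $NW$ real coefficients per output. Passband systems allow about $\frac43NW$ complex coefficients. Once quadratic and cubic terms are admitted at baseband, further orders up to $1/(2W)$ cost no additional channels.

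The results have three limitations.

1. The bandwidth and memory are fixed as $N$ grows. The gain $G$ depends on both, and may be large for long memory. The detectors use the output outside the stimulus band, and Theorem 1 assumes that this output is not aliased.
2. The proof of Theorem 2 uses compactness, so it gives no numerical values for $\delta$, $A$ or $N_0$.
3. The exact threshold is not determined when $2\in\mathcal Q$ and $3\notin\mathcal Q$. If $QW\le1/2$, Theorem 1 still attains the fraction $1/2$. The proof of Theorem 2, with $\mathcal Q_0=\{2\}$ and the last block row and column omitted, gives the upper bound $2/3$.

## Appendix A. Products of Band-Limited Functions

The proof of Lemma 1 starts from the following claim.

*For each $\alpha'>0$ there is $c>0$ such that, for large $T$, every subspace $U\subset\mathcal B_W$ with $\dim U\ge\alpha'T$ admits a point $t$ and unit vectors $g,h\in U$ with*
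$$h(t)=0,\qquad g\perp\{u\in U:u(t)=0\},\qquad |g(t)|\ge c,\qquad|h'(t)|\ge c .$$

Let $X(t)$ be the vector of values of an orthonormal basis of $U$, and put
$$\Delta(t)=\|X(t)\|^2\|X'(t)\|^2-|\langle X'(t),X(t)\rangle|^2.$$
Where $\Delta(t)>0$, let $g$ maximize $|g(t)|$ over the unit sphere of $U$. Let $h$ maximize $|h'(t)|$ over that sphere subject to $h(t)=0$. Then $g$ has the required orthogonality, and $|g(t)h'(t)|^2=\Delta(t)$. Both factors are bounded above by (2). It therefore suffices to bound $\sup\Delta$ below.

Suppose that $\sup\Delta\to0$ along a sequence with $T\to\infty$. Let $\mathcal K(s,t)=\langle X(s),X(t)\rangle$ and $R=2/\alpha'$. By averaging and translation, we may assume that $\int_0^R\mathcal K(t,t)\,dt\ge2$. The integral operator of $\mathcal K$ on $L^2[0,R]$ is a compression of a projection, so its norm is at most one.

By (2) and Montel's theorem, a subsequence of the kernels converges locally uniformly on $\mathbb C^2$. On $\mathbb R^2$ the limit is analytic and positive semidefinite. Its operator on $L^2[0,R]$ has norm at most one and trace at least two.

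Write the limit as $\langle X(s),X(t)\rangle$, with $X$ a smooth curve in a Hilbert space. Its function $\Delta$ vanishes. On an interval where $X\ne0$, the derivative $X'$ is thus a multiple of $X$, and $X$ stays in one complex line. All $2\times2$ minors of the kernel vanish on that interval, and hence everywhere by analyticity. The operator has rank one, so its trace equals its norm. This contradiction proves the claim.

Now put $U_0=V$ and $n=\lfloor P-\alpha'T\rfloor$, where $\alpha'=\alpha/(2q)$. If $n\le0$, Lemma 1 is trivial for large $T$. Otherwise, for $k=1,\dots,n$, apply the claim to $U_{k-1}$ to obtain $t_k,g_k,h_k$, and set
$$U_k=\{u\in U_{k-1}:u(t_k)=0\}.$$
The $g_k$ are orthonormal, and $h_k\perp g_k$.

For $0\le j<q$, let $G_{k,j}$ be the product of $q-j$ factors $g_k$ followed by $j$ factors $h_k$, with every second factor conjugated. These $qn$ functions are images under $\Theta$ of orthonormal tensors.

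The function $G_{k,j}$ vanishes to order at least $q$ at $t_1,\dots,t_{k-1}$. It vanishes to order $j$ at $t_k$, where $|G_{k,j}^{(j)}(t_k)|\ge c^q$. The matrix with entries $G_{k,j}^{(j')}(t_{k'})$ is therefore triangular in lexicographic order, with diagonal entries bounded below in modulus.

By (2), the functionals $G\mapsto G^{(j')}(t_{k'})$ have bounded norm on $\mathcal B_{qW}$. Hadamard's inequality then shows that the $G_{k,j}$ span a parallelepiped of volume at least $e^{-CT}$. The product of the $qn$ largest singular values of $\Theta$ is at least this volume.

On the other hand, the Cauchy–Schwarz inequality in the last $q-1$ indices and orthonormality in the first give
$$\|\Theta\|\le\sup_t\|F(t)\|^{q-1}\le C.$$
If $m$ of those $qn$ singular values are below $s<1$, then $s^me^{CT}\ge e^{-CT}$. Thus $m\le 2CT/\log(1/s)$. For small $s$ and large $T$, this gives $qn-m\ge qP-\alpha T$. ∎

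## Appendix B. Rigidity of Spectral Gaps

Let $\mathcal E$ be the ring of entire functions whose restrictions to $\mathbb R$ have compactly supported distributional Fourier transforms. Write $\operatorname{sp}g=\operatorname{supp}\hat g$.

For a nonzero entire function $G$ of exponential type, let $I(G)$ be its conjugate indicator diagram divided by $2\pi\mathrm i$. This is a compact convex subset of $\mathbb C$. The following classical facts are used [15, Chs. I, III, V].

* **(E1)** The Borel transform $\sum_nG^{(n)}(0)\zeta^{-n-1}$ continues analytically outside $2\pi\mathrm i\,I(G)$. For $0\ne g\in\mathcal E$, it equals the Cauchy transform $\langle\hat g(\xi),(\zeta-2\pi\mathrm i\xi)^{-1}\rangle$, and $I(g)$ is the convex hull of $\operatorname{sp}g$.
* **(E2)** An entire quotient of entire functions of exponential type has exponential type.
* **(E3)** A nonzero $g\in\mathcal E$ has completely regular growth, so $I(gG)=I(g)+I(G)$.

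Fix $\Omega>2W$. For $w\in\mathcal E$, define
$$\mathcal N(w)=\{f\in\mathcal E:\ \operatorname{sp}f\subset[-W,W],\ \ \operatorname{sp}(wf)\cap(-\Omega,\Omega)=\emptyset\}.$$

**Lemma 4.** *Let $w,\tilde w\in\mathcal E$, and put $w_\theta=w\cos\theta+\tilde w\sin\theta$. For all but countably many $\theta\in[0,\pi)$,*
$$\mathcal N(w_\theta)\subset\mathcal N(w)\cap\mathcal N(\tilde w).$$

*Proof.* We may assume that there are two distinct angles $\theta_1,\theta_2\in[0,\pi)$ with nonzero $f_k\in\mathcal N(w_{\theta_k})$, since otherwise there is nothing to prove. Split
$$w_{\theta_k}f_k=g_k^++g_k^-,\qquad \operatorname{sp}g_k^\pm\subset\pm[\Omega,\infty),$$
and put $m_k^\pm=g_k^\pm/f_k$.

Write $w_\theta=aw_{\theta_1}+bw_{\theta_2}$, where distinct angles give distinct ratios $a:b$. Let $f\in\mathcal N(w_\theta)$, and split $w_\theta f=g^++g^-$ in the same way. Then
$$(g^++g^-)f_1f_2=a(g_1^++g_1^-)ff_2+b(g_2^++g_2^-)ff_1 .$$
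The terms marked $+$ have spectrum in $[\Omega-2W,\infty)$, and those marked $-$ have spectrum in its reflection. These sets are disjoint, so the identity holds for each sign separately:
$$g^\pm=f\,(am_1^\pm+bm_2^\pm). \tag{10}$$

Consider the following countable family of valuations on the field of fractions of $\mathcal E$. It consists of the order of vanishing at each zero of $f_1f_2$, together with the extensions of
$$v_+(g)=\min\operatorname{sp}g,\qquad v_-(g)=-\max\operatorname{sp}g .$$
Set $v(0)=\infty$. Each $v$ satisfies $v(g+h)\ge\min(v(g),v(h))$ and $v(gh)=v(g)+v(h)$. For $v_\pm$, the second property follows from (E1) and (E3).

For each $v$ and each sign,
$$v(am_1^\pm+bm_2^\pm)=\min\big(v(m_1^\pm),v(m_2^\pm)\big)$$
holds for all but at most one ratio $a:b$. Indeed, if two independent combinations had valuation above this minimum, then both $m_1^\pm$ and $m_2^\pm$ would too. Exclude the countably many exceptional angles.

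For the remaining angles, (10) gives $v(fm_k^\pm)\ge v(g^\pm)$. Fix $k$ and put $G^\pm=fm_k^\pm$. The orders of vanishing show that $G^\pm$ are entire, and they have exponential type by (E2). Also $v_\pm(G^\pm)\ge\Omega$.

If $G^\pm\ne0$, apply (E3) to $f_kG^\pm=fg_k^\pm$. It shows that $I(G^\pm)$ is a real segment contained in $\pm[\Omega,\infty)$. Since
$$fw_{\theta_k}=G^++G^-,$$
(E1) shows that the Cauchy transform of $\widehat{fw_{\theta_k}}$ continues analytically across $2\pi\mathrm i(-\Omega,\Omega)$. The jump of a Cauchy transform recovers the distribution, which therefore vanishes on $(-\Omega,\Omega)$.

Thus $f\in\mathcal N(w_{\theta_k})$ for $k=1,2$. Both $w$ and $\tilde w$ are linear combinations of $w_{\theta_1}$ and $w_{\theta_2}$, so the lemma follows. ∎

## Appendix C. Singular Values of a Random Detector

Suppose that Lemma 2 fails. Let $E_w\subset V$ be the span of the right singular vectors of $H_w$ with singular values below $s$. Along a subsequence, with $s=s_T\to0$, we have $\mathbb E\dim E_w\ge\alpha T$.

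Fix a Schwartz function $\phi$ with $\int\phi=1$ and spectrum in $(-\Omega,\Omega)$. Let $\tilde w=\sum\tilde\omega_jw_j$ be an independent copy of $w$, and let $a$ be independent and uniform on $[0,T]$. Define
$$Z(a,w,\tilde w)=\max_{f\in E_w,\ \|f\|\le1}\Big|\int_{\mathbb R}\tilde w(t)f(t)\phi(t-a)\,dt\Big| .$$

**Step 1: $Z$ is often large.** Let $\mathbf w=(w_1,\dots,w_P)^\top$, and let $\mathbf g$ be the column vector of an orthonormal basis of $E_w$. Put
$$Y_a=\int_{\mathbb R}\mathbf w(t)\mathbf g(t)^\top\phi(t-a)\,dt,$$
so that $Z=\|Y_a^\top\tilde\omega\|$. By (6), the matrix
$$\int_0^TY_a\,da=\int_0^T\mathbf w\mathbf g^\top dt$$
has orthonormal columns. Its trace norm is $\dim E_w$. Hence $\mathbb E\|Y_a\|_1\ge\alpha$.

The integrand defining $Y_a$ has rank at most one. By (2) and (6), it is uniformly Lipschitz in trace norm and bounded by $C|\phi(t-a)|$. Therefore $\|Y_a\|\le C$. Moreover, a Riemann sum with $R$ terms approximates $Y_a$ to within $\alpha/2$ in trace norm, with $R$ independent of $T$, $a$ and $w$. The sum has rank at most $R$, so
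$$\|Y_a\|_1\le R\|Y_a\|+\alpha/2 .$$
It follows that $\|Y_a\|\ge c$ with probability at least $c$.

Given $a$ and $w$, there is a unit vector $v$ such that $Z\ge\|Y_a\|\,|v\cdot\tilde\omega|$. The real or the imaginary part of $v$ has norm at least $1/\sqrt2$, so $|v\cdot\tilde\omega|\ge1/2$ with probability at least $0.4$. Thus, for some $c_0>0$,
$$\Pr(Z\ge c_0)\ge c_0. \tag{11}$$

**Step 2: rotation.** Put $w_\theta=w\cos\theta+\tilde w\sin\theta$. The pair $(w_\theta,w_{\theta+\pi/2})$ has the same law as $(w,\tilde w)$. By (11), the set
$$\mathcal A_T=\{\theta\in[0,\pi):Z(a,w_\theta,w_{\theta+\pi/2})\ge c_0\}$$
has expected measure at least $\pi c_0$. Its measure is therefore at least $\pi c_0/2$ with probability at least $c_0/2$.

The quantity
$$\int_{\mathbb R}\frac{|w(a+t)|^2+|\tilde w(a+t)|^2}{1+t^2}\,dt \tag{12}$$
has bounded expectation. By Markov's inequality, for each $T$ we can choose a realization for which (12) is at most $C$ and $|\mathcal A_T|\ge\pi c_0/2$. Translate it so that $a=0$.

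**Step 3: passage to the line.** Functions in $\mathcal B_{(q+1)W}$ are reproduced by convolution with a fixed Schwartz function. The bound on (12) therefore bounds $w$, $\tilde w$ and their first derivatives by $C(1+|t|)$. Along a subsequence, $w$ and $\tilde w$ converge locally uniformly. By dominated convergence their limits $w^\infty,\tilde w^\infty$ have spectrum in $[-(q+1)W,(q+1)W]$, and so belong to $\mathcal E$.

Along this subsequence, the set $\mathcal A=\limsup\mathcal A_T$ has measure at least $\pi c_0/2$. Fix $\theta\in\mathcal A$. For infinitely many $T$ there is $g_T\in\mathcal B_W$ with
$$\|g_T\|\le1,\qquad\|\Pi_\Omega(w_\theta g_T)\|\le s_T,\qquad\Big|\int_{\mathbb R}w_{\theta+\pi/2}\,g_T\,\phi\,dt\Big|\ge c_0 .$$
By (2), a further subsequence of the $g_T$ converges boundedly and locally uniformly to some $g\in\mathcal E$ with spectrum in $[-W,W]$.

Let $\psi$ be any Schwartz function with spectrum in $(-\Omega,\Omega)$. By (2),
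$$\Big|\int_{\mathbb R}w_\theta g_T\psi\,dt\Big|=\Big|\int_{\mathbb R}\Pi_\Omega(w_\theta g_T)\,\psi\,dt\Big|\le Cs_T\|\psi\|_{L^1}\to0 .$$
Dominated convergence gives $g\in\mathcal N(w^\infty_\theta)$. It also gives $\int w^\infty_{\theta+\pi/2}\,g\,\phi\ne0$, so $g\notin\mathcal N(w^\infty)\cap\mathcal N(\tilde w^\infty)$.

This holds for every $\theta$ in the uncountable set $\mathcal A$. Since $\Omega>qW\ge2W$, it contradicts Lemma 4. ∎

## Appendix D. From Concentrated Sequences to Trigonometric Polynomials

To prove Lemma 3, suppose that Theorem 2 fails for some $\epsilon$ and $\eta$. Then there are counterexamples with $N\to\infty$, $\delta\to0$ and $A\to\infty$. Put $T=N+L-1$. In the baseband case all matrices below are real.

Let $\Phi$ be the matrix with rows $x_t^\top$, $0\le t<T$. Let $\Psi_n$ send a kernel of order $n$ to its output, and let $\Psi\beta=\sum_{n\in\mathcal Q_0}\Psi_n\beta_n$.

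**Step 1: construction of detectors.** Consider the nonnegative Hermitian form
$$\gamma\mapsto\min_\beta\big\{\eta^{-2}\|\Phi\gamma+\Psi\beta\|^2+A^{-2}\|\beta\|^2\big\}.$$
The span $\mathcal M$ of its eigenvectors with eigenvalues at most one has the masking property of Theorem 2. Its codimension $P$ must therefore exceed $(\kappa+\epsilon)2NW$.

Replace $\Phi$ by $\Phi U$, where the columns of $U$ are an orthonormal basis of $\mathcal M^\perp$, and define $\Psi$ from the new rows. A nonlinear kernel in the new coordinates gives a kernel of the same norm in the old ones. Hence
$$\|\gamma\|^2\le\eta^{-2}\|\Phi\gamma+\Psi\beta\|^2+A^{-2}\|\beta\|^2\qquad\text{for all }\gamma,\beta .$$
Also $\|\Phi\|_F^2\le T$, and the columns of $\Phi$ have total leakage $o(T)$.

The map $(\eta^{-1}(\Phi\gamma+\Psi\beta),A^{-1}\beta)\mapsto\gamma$ is thus a contraction on its domain. Extend it to a contraction $(D_1\ \ D_2)$ on the whole space, and put $D=D_1/\eta$. Then $D\Phi=I$ and $D\Psi=-D_2/A$. In particular,
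$$\|D\|\le C,\qquad \|D\Psi_n\|_F^2=o(T)\quad(n\in\mathcal Q_0). \tag{13}$$

Replacing $\Phi$ by $\Phi U$ and $D$ by $U'D$ multiplies $\|D\Psi_n\|_F$ by at most $\|U'\|\|U\|^n$. So (13) survives any such change with bounded $U$ and $U'$. Restriction to a subspace will mean the case in which $U$ has orthonormal columns and $U'=U^*$.

At most $\epsilon WT$ singular values of $\Phi$ exceed $(\epsilon W)^{-1/2}$. Restrict to the span of the other right singular vectors. Then
$$\|\Phi\|\le C,\qquad D\Phi=I,\qquad P\ge(\kappa+\epsilon/2)2WT-O(1).$$

**Step 2: band limitation.** Choose $W_1\in(W,1/2)$ with $\kappa W_1<(\kappa+\epsilon/2)W$. Let $\Pi$ be the orthogonal projection of $\mathbb C^T$ onto the sample vectors of $\mathcal B_{W_1}$. Let $\mathsf P_W$ be the ideal low-pass filter on $\ell^2(\mathbb Z)$, and let $\mathsf R$ be restriction to $[0,T-1]$. Then
$$\|(I-\Pi)\mathsf R\mathsf P_W\|_F^2\le\sum_{W_1<|k/T|\le1/2}\frac1T\int_{-W}^W\frac{d\xi}{\sin^2\pi(\xi-k/T)}=O(1).$$
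Split each column of $\Phi$ into its in-band and out-of-band parts. The preceding bound controls the first part, and the leakage controls the second. Hence $\tilde\Phi=\Pi\Phi$ satisfies $\|\Phi-\tilde\Phi\|_F^2=o(T)$.

Put $\mathcal K=\Phi\Phi^*$ and $\mathcal K_D=D^\top\bar D$. Direct expansion gives
$$\|D\Psi_n\|_F^2=\sum_{s,t}\mathcal K_D(s,t)\,\mathcal K(s,t)^{\lceil n/2\rceil}\,\overline{\mathcal K(s,t)}^{\,\lfloor n/2\rfloor}.$$
The entries of $\mathcal K$ and of $\tilde{\mathcal K}=\tilde\Phi\tilde\Phi^*$ are bounded. Moreover, $\|\mathcal K-\tilde{\mathcal K}\|_F=o(\sqrt T)$ and $\|\mathcal K_D\|_F=O(\sqrt T)$. By the Cauchy–Schwarz inequality, replacing $\Phi$ by $\tilde\Phi$ changes the sum by $o(T)$. So (13) holds for $\tilde\Phi$.

**Step 3: normalization.** The matrix $\Gamma=D\tilde\Phi$ satisfies $\|\Gamma-I\|_F^2=o(T)$. After restriction to a subspace of codimension $o(T)$, we have $\|\Gamma-I\|\le1/2$. Then $\Sigma=(\tilde\Phi^*\tilde\Phi)^{1/2}$ and its inverse are bounded.

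Replace $\tilde\Phi$ by $\tilde\Phi\Sigma^{-1}$, and $D$ by $\Sigma\Gamma^{-1}D$. Now $D\tilde\Phi=I$, and (13) still holds. The columns of $\tilde\Phi$ are the samples of orthonormal functions $f_k\in\mathcal B_{W_1}$.

Finally, define $w_j\in\mathcal B_{(q+1)W_1}$ by
$$[w_j,g]=\sum_{t=0}^{T-1}D_{jt}\,g(t)\qquad\text{for all }g\in\mathcal B_{(q+1)W_1}.$$
At most $q+1$ frequencies of this space coincide modulo one, so sampling has norm at most $\sqrt{q+1}$ on it. Thus (6) holds, and (13) gives (7). By the choice of $W_1$, this separating family has $\liminf P/(2W_1T)>\kappa$. ∎
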